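# A Ulm-like Triangular Transform Method and the Solvability of Discrete Inverse Sturm–Liouville Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We ask which spectra can be produced by choosing the real diagonal of a symmetric tridiagonal matrix whose off-diagonal entries all equal a given $b>0$. For $n$ distinct real eigenvalues with spread $D$, let $\tau$ be the smallest geometric mean of the distances from one eigenvalue to the others. The condition $b\le\tau$ is classically necessary. We prove that $b\le D(\tau/2D)^8$ is sufficient, for every $n$. For bounded operators on $\mathbb Z$ we prove that, provided $b$ may be taken small, the known obstructions from potential theory are the only ones. A nonempty compact set is a spectrum if and only if it has positive capacity. It is the spectrum of a limit-periodic operator if and only if it has positive capacity near each of its points. A compactly supported probability measure is an ergodic density of states if and only if its logarithmic potential is bounded below. The solutions are produced by a Ulm-like iteration which starts from explicit data, converges quadratically, and performs no division after its initialization.*

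**Keywords.** *inverse eigenvalue problem, Ulm's method, discrete Schrödinger operator, logarithmic capacity, density of states.*

## 1 Introduction

The inverse eigenvalue problem (IEP) studied in this paper is defined as follows. Let $n\ge2$ and let $b_1,\dots,b_{n-1}>0$ be fixed. For $\mathbf c\in\mathbb R^n$ define

$$
A(\mathbf c)=\begin{pmatrix}c_1&b_1&&\\ b_1&c_2&\ddots&\\ &\ddots&\ddots&b_{n-1}\\ &&b_{n-1}&c_n\end{pmatrix},\tag{1.1}
$$

and denote its eigenvalues, which are simple, by $\lambda_1(\mathbf c)<\dots<\lambda_n(\mathbf c)$. Given $\lambda_1^*<\dots<\lambda_n^*$, we seek $\mathbf c^*\in\mathbb R^n$ with

$$
\lambda_i(\mathbf c^*)=\lambda_i^*\quad\text{for } i=1,\dots,n.\tag{1.2}
$$

When all $b_j$ equal one number $b$, this is the discrete inverse Sturm–Liouville problem [11]. The same formula with indices in $\mathbb Z$ defines the discrete Schrödinger operator with potential $\mathbf c$ and coupling $b$. Changing $b$ to $1$ amounts to dilating the spectrum.

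Problem (1.2) always has a complex solution [8], but it need not have a real one. The classical sufficient conditions of Hadeler and others (cf. [5, 10, 22]) require the gaps $\lambda_{i+1}^*-\lambda_i^*$ to be at least a fixed multiple of $b$. The spectrum must then have width of order $nb$, although the spectrum of $A(\mathbf 0)$ has width less than $4b$. On the numerical side, the Cayley transform method [9] converges quadratically near a nonsingular solution. Shen and Li [19] combined it with Ulm's method [21] and so removed the Jacobian equations, with large discrete Sturm–Liouville problems among their motivations. These results presuppose a solution and a good initial guess. Line searches [14] enlarge the region of convergence but do not tell us which problems are solvable.

On $\mathbb Z$, necessary conditions come from potential theory. The spectrum has logarithmic capacity at least $b$. For an ergodic potential, the Thouless formula bounds the logarithmic potential of the density of states from below [3, 7], so the spectrum has positive capacity near each of its points [20].

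The closest results in the converse direction are those of Craig [6] and Pöschel [17]. For small $b$ they construct almost periodic potentials with prescribed eigenvalues $x_j$ by a KAM iteration. They assume a subexponentially decaying lower bound for $|x_i-x_j|$ in terms of $|i-j|$. Thin spectra and irregular densities of states of limit-periodic operators were constructed in [2, 12]. Carmona and Kotani [4] solved the inverse problem for the density of states when the $b_j$ are unknowns as well, a freedom that is absent here.

The purpose of this paper is to show that the conditions from potential theory are also sufficient, up to the size of $b$. Put

$$
D=\lambda_n^*-\lambda_1^*,\qquad \tau=\min_i\prod_{j\ne i}|\lambda_i^*-\lambda_j^*|^{1/(n-1)}.\tag{1.3}
$$

For equal couplings we obtain (Theorem 4.1)

$$
b\le D\Big(\frac{\tau}{2D}\Big)^{8}\ \Longrightarrow\ \text{(1.2) has a real solution}\ \Longrightarrow\ b\le\tau.\tag{1.4}
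$$

The second implication is classical, and the first is the new one. Hence a family of spectra of arbitrary sizes in a fixed bounded interval can be realized with one common coupling if and only if $\inf\tau>0$. The gaps may be exponentially small in $n$.

For bounded potentials on $\mathbb Z$ we prove the following statements (Theorems 5.1–5.3). In each, "occurs" means occurs for some $b>0$, and then it occurs for all small $b>0$.

- A compactly supported probability measure $\mu$ occurs as an ergodic density of states if and only if $\int\log|x-y|\,d\mu(y)$ is bounded below.
- A nonempty compact set occurs as the spectrum of an ergodic operator, and then also of a limit-periodic one, if and only if it has positive capacity near each of its points.
- A compact set occurs as a spectrum if and only if it has positive capacity.

To our knowledge these converses are new. For arbitrary couplings $b_j$ we also give a sufficient condition with a sharp constant, which is necessary up to a factor polynomial in $n$ (Theorem 4.2). We do not determine the exact set of admissible couplings. In particular, for the best exponent in (1.4) we show only that it lies between $2$ and $8$.

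Our tool is a version of the method of [19] in which the Cayley transforms are replaced by triangular transforms. The small divisors then appear only once, in an explicit starting matrix. The method is described in Section 2 and analyzed in Section 3. Sections 4 and 5 treat matrices and operators, and examples are given in the last section.

## 2 Ulm-like triangular transform method

Let $\mathbb I$ be either $[1,n]=\{1,\dots,n\}$ or $\mathbb Z$. Let $\mathcal A$ be the Banach algebra of real matrices indexed by $\mathbb I$ for which

$$
\|M\|:=\sum_{m\in\mathbb Z}2^{|m|}\sup_{i-j=m}|M_{ij}|<\infty .
$$

Writing $\circ$ for the entrywise product, we have

$$
\|MM'\|\le\|M\|\|M'\|,\qquad \|M\circ M'\|\le\|M\|\|M'\|,\qquad\|M^T\|=\|M\|.
$$

The norm of $M$ is the sum of the norms of its strictly lower, diagonal and strictly upper parts. It dominates the operator norms on $\ell^2(\mathbb I)$ and $\ell^\infty(\mathbb I)$. We write $\mathbf 1$ for the vector of ones, and for a matrix $P_k$ we always put

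$$
J_k=(P_k\circ P_k)^T .
$$

For the family (1.1), the method of Shen and Li reads as follows.

**Algorithm 1: Ulm-like Cayley transform method [19]**

1. Choose $\mathbf c^0$ near a solution, an orthogonal eigenvector matrix $P_0$ of $A(\mathbf c^0)$, and $B_0\approx J_0^{-1}$.
2. For $k=0,1,\dots$, do:

   (a) $\mathbf c^{k+1}=\mathbf c^k-B_k\big(\operatorname{diag}(P_k^TA(\mathbf c^k)P_k)-\boldsymbol\lambda^*\big)$.

   (b) Form the skew-symmetric $Y_k$ with $[Y_k]_{ij}=[P_k^TA(\mathbf c^{k+1})P_k]_{ij}/(\lambda_j^*-\lambda_i^*)$ for $i\neq j$.

   (c) $P_{k+1}=P_k(I+\frac12Y_k)(I-\frac12Y_k)^{-1}$.

   (d) $B_{k+1}=2B_k-B_kJ_{k+1}B_k$.

Step (b) divides by the gaps in every iteration. To avoid this, we assign a prescribed eigenvalue $x_j$ to each site $j\in\mathbb I$. Throughout, the $x_j$ are distinct, and the sequences $\mathbf x=(x_j)$ and $(b_j)$ are bounded. Let $X=\operatorname{diag}(\mathbf x)$, and let $N$ be the matrix whose only nonzero entries are $N_{j+1,j}=b_j$. Define the unit lower triangular matrix $K$ by

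$$
K_{li}=\prod_{j=i}^{l-1}\frac{b_j}{x_l-x_j}\quad\text{for } i\le l.\tag{2.1}
$$

Since $(x_l-x_i)K_{li}=b_iK_{l,i+1}$, we have

$$
XK=K(X+N).\tag{2.2}
$$

In Lemma 3.1 we shall see that it suffices to find a positive diagonal matrix $W$ and a unit upper triangular matrix $T$ such that

$$
P^TWP=I,\qquad P=KT.\tag{2.3}
$$

We treat (2.3) in the manner of Algorithm 1, with $W_k=\operatorname{diag}(\mathbf w^k)$.

**Algorithm 2: Ulm-like triangular transform method**

1. Set $P_0=K$, $\mathbf w^0=\mathbf 1$ and $B_0=I$.
2. For $k=0,1,\dots$, do:

   (a) $\mathbf w^{k+1}=\mathbf w^k-B_k(J_k\mathbf w^k-\mathbf 1)$.

   (b) Let $Y_k$ be the strictly upper triangular part of $P_k^TW_{k+1}P_k$.

   (c) $P_{k+1}=P_k(I-Y_k)$.

   (d) $B_{k+1}=2B_k-B_kJ_{k+1}B_k$.
3. The $k$th approximate solution is $\mathbf c^k=J_kW_k\mathbf x$.

**Remark 2.1.** Steps 2 and 3 use only additions and multiplications. No eigenproblem or linear system is solved. The only choice to be made is the assignment $j\mapsto x_j$, and Section 4 gives an explicit one that depends only on $n$.

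**Remark 2.2.** Steps (a) and (d) are taken from [19, 21]. The description of a tridiagonal matrix as a triangular conjugate of a bidiagonal matrix with reordered eigenvalues is due to Leite, Saldanha and Tomei [13], who use it to construct charts on isospectral manifolds. The products (2.1) are familiar as the leading terms of Anderson's expansion of localized eigenvectors [1].

## 3 Convergence analysis

We need two lemmas. The first shows that (2.3) solves the IEP.

**Lemma 3.1.** *Suppose that $K$ is invertible in $\mathcal A$, that $T,T^{-1}\in\mathcal A$ are unit upper triangular, and that $W$ is a positive diagonal matrix invertible in $\mathcal A$. Assume (2.3), and put $\mathbf c^*=(P\circ P)^TW\mathbf x$. Then $Q=W^{1/2}P$ is orthogonal and $A(\mathbf c^*)=Q^TXQ$.*

*Proof.* The matrix $Q$ is invertible and $Q^TQ=I$. The symmetric matrix $H=Q^TXQ=P^TWXP$ has diagonal $\mathbf c^*$. Since $P^TW=P^{-1}$, (2.2) gives

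$$
H=P^{-1}XP=T^{-1}(X+N)T .
$$

Both $T$ and $T^{-1}$ are unit upper triangular. Hence $H_{ij}=0$ for $i>j+1$, and $H_{j+1,j}=b_j$. By symmetry, $H=A(\mathbf c^*)$. $\square$

The second lemma is the key estimate. Its constants do not depend on $\mathbb I$.

**Lemma 3.2.** *Run step 2 of Algorithm 2 from $\mathbf w^0=\mathbf 1$, $B_0=I$ and any $P_0$ with unit diagonal and $\|P_0-I\|\le1/100$. Then for each $k$,*

$$
\|P_k-I\|\le0.09,\qquad\|\mathbf w^k-\mathbf 1\|_\infty\le0.06,\qquad\|B_k\|\le1.3.\tag{3.1}
$$

*The limits $P=\lim P_k$ and $W=\lim W_k$ exist in $\mathcal A$ and satisfy $P^TWP=I$. The matrix $T=P_0^{-1}P$ and its inverse are unit upper triangular elements of $\mathcal A$. With $J=(P\circ P)^T$,*

$$
\|J_kW_k-JW\|\le2^{-2^k}.\tag{3.2}
$$

*Proof.* Write

$$
e_k=\|P_k^TW_kP_k-I\|,\qquad h_k=\|I-J_kB_k\|,\qquad r_k=h_k+7e_k .
$$

We prove (3.1) together with

$$
r_k\le\tfrac13\,2^{-2^k}\tag{3.3}
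$$

by induction. Since $P_0$ has unit diagonal, $h_0=\|(P_0-I)\circ(P_0-I)\|\le10^{-4}$. Also $e_0\le0.0201$. Thus $r_0\le1/6$, and the case $k=0$ holds.

Assume the assertions up to $k$. Then $e_k\le1/42$ and

$$
\sum_{j\le k}e_j\le\frac1{21}\sum_{j\ge0}2^{-2^j}<0.04 .\tag{3.4}
$$

The diagonal of $P_k^TW_kP_k-I$ is $J_k\mathbf w^k-\mathbf 1$, so

$$
\|\mathbf w^{k+1}-\mathbf w^k\|_\infty\le1.3\,e_k.\tag{3.5}
$$

Write $G=P_k^TW_{k+1}P_k-I=\Delta+Y_k+Y_k^T$ with $\Delta$ diagonal. Then

$$
\|G\|\le e_k+1.09^2\cdot1.3\,e_k\le3e_k,\qquad\|Y_k\|\le\tfrac12\|G\|\le\tfrac32e_k .
$$

The diagonal of $\Delta$ is $J_k\mathbf w^{k+1}-\mathbf 1=(I-J_kB_k)(J_k\mathbf w^k-\mathbf 1)$, so $\|\Delta\|\le h_ke_k$. Expanding $(I-Y_k^T)(I+G)(I-Y_k)$ gives

$$
P_{k+1}^TW_{k+1}P_{k+1}-I=\Delta+Y_k^TY_k-Y_k^TG-GY_k+Y_k^TGY_k .
$$

Consequently,

$$
e_{k+1}\le h_ke_k+\tfrac{45}4e_k^2+\tfrac{27}4e_k^3\le h_ke_k+12e_k^2.\tag{3.6}
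$$

Next, $\|P_{k+1}-P_k\|\le\|P_k\|\|Y_k\|\le2e_k$. With (3.4) and (3.5), this proves the first two bounds of (3.1) for $k+1$. It follows that

$$
\|J_{k+1}-J_k\|=\|(P_{k+1}-P_k)\circ(P_{k+1}+P_k)\|\le5e_k.\tag{3.7}
$$

Since $I-J_{k+1}B_{k+1}=(I-J_{k+1}B_k)^2$, we get $h_{k+1}\le(h_k+6.5e_k)^2\le r_k^2$. Hence, by (3.6),

$$
r_{k+1}\le r_k^2+7h_ke_k+84e_k^2\le3r_k^2,
$$

which gives (3.3) for $k+1$. Finally, $\|J_{k+1}-I\|\le0.09\cdot2.09<0.19$, so

$$
\|B_{k+1}\|\le\|J_{k+1}^{-1}\|(1+h_{k+1})\le\frac{1+1/36}{0.81}<1.3 .
$$

This completes the induction.

The increments of $P_k$ and $W_k$ are summable and $e_k\to0$. So the limits exist and $P^TWP=I$. The matrix $T$ is the limit of the unit upper triangular matrices $(I-Y_0)\cdots(I-Y_k)$. Moreover $\|T-I\|\le\|P_0^{-1}\|\|P-P_0\|<1$, so the Neumann series shows that $T^{-1}\in\mathcal A$ is unit upper triangular too. By (3.3), (3.5) and (3.7),

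$$
\|J_kW_k-JW\|\le(5\cdot1.06+1.19\cdot1.3)\sum_{j\ge k}e_j\le7\cdot\tfrac2{21}\,2^{-2^k},
$$

and (3.2) follows. $\square$

We can now prove the convergence theorem. Its hypothesis bounds only products of eigenvalue differences.

**Theorem 3.1.** *Suppose that*

$$
\prod_{j=i}^{l-1}|x_l-x_j|\ \ge\ 256^{\,l-i}\,b_i\cdots b_{l-1}\quad\text{for all } i<l \text{ in }\mathbb I.\tag{3.8}
$$

*Then the sequence $\{\mathbf c^k\}$ generated by **Algorithm 2** converges to a bounded real vector $\mathbf c^*$, and*

$$
\|\mathbf c^k-\mathbf c^*\|_\infty\le2^{-2^k}\|\mathbf x\|_\infty .
$$

*Moreover, $A(\mathbf c^*)=Q^TXQ$ for an orthogonal matrix $Q$ with $|Q_{lj}|\le2\cdot2^{-|l-j|}$. In particular, the spectrum of $A(\mathbf c^*)$ is the closure of $\{x_j:j\in\mathbb I\}$.*

*Proof.* By (2.1) and (3.8), $\|K-I\|\le\sum_{m\ge1}128^{-m}=1/127$. Apply Lemma 3.2 with $P_0=K$, and then Lemma 3.1. The bound on $Q_{lj}$ holds because $\|Q\|\le\sqrt{1.06}\cdot1.09<2$. $\square$

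## 4 Solvability for matrices

To satisfy (3.8), we must place close eigenvalues at distant sites. We use a variant of the van der Corput sequence. A dyadic sequence with the same kind of separation appears in [17].

Let $\mathbb Z_2$ be the group of $2$-adic integers $\omega=\sum_{i\ge0}\omega_i2^i$, where $\omega_i\in\{0,1\}$. Define

$$
\varphi(\omega)=\sum_{i\ge0}\omega_i2^{-i-1},\qquad\nu_t(\omega)=\sum_{i<t}\omega_i2^{t-1-i}.
$$

Then $\nu_t$ induces a bijection from the residues modulo $2^t$ onto $\{0,\dots,2^t-1\}$, and $\nu_t(\omega)\le2^t\varphi(\omega)\le\nu_t(\omega)+1$. The last inequality is strict when $\omega$ is a positive integer.

**Lemma 4.1.** *If $d$ is an integer with $0<|d|<2^{t-2}$, then $|\nu_t(\omega+9d)-\nu_t(\omega)|\ge2$ for each $\omega\in\mathbb Z_2$.*

*Proof.* The two values are different because $2^t\nmid9d$. Suppose that they differ by one. Then the first $t$ digits of the two arguments agree before some position $s\le t-1$, and from that position on they read $01\dots1$ and $10\dots0$. Hence

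$$
\pm9d\equiv2^s-(2^t-2^{s+1})\equiv3\cdot2^s\pmod{2^t},
$$

that is, $3d\equiv\pm2^s\pmod{2^t}$. If $s=t-1$, then $2^{t-1}$ divides $d$, which is impossible. If $s\le t-2$, then $|3d\mp2^s|<2^t$. This forces $3d=\pm2^s$, which is impossible too. $\square$

Let $\sigma(j)$ be the rank of $\varphi(9j)$ among the distinct numbers $\varphi(9),\varphi(18),\dots,\varphi(9n)$, and set

$$
x_j=\lambda^*_{\sigma(j)}\quad\text{for each } j\in[1,n].\tag{4.1}
$$

**Theorem 4.1.** *Let $\lambda_1^*<\dots<\lambda_n^*$, and let $D$ and $\tau$ be given by (1.3).*

*(i) If (1.2) has a real solution, then $(b_1\cdots b_{n-1})^{1/(n-1)}\le\tau$.*

*(ii) If $b_j\le D(\tau/2D)^8$ for each $j$, then (1.2) has a real solution. With the ordering (4.1), **Algorithm 2** converges to such a solution as in Theorem 3.1.*

*Proof.* Part (i) is classical (cf. [16, Chapter 7]). The $(1,n)$ entry of $(zI-A(\mathbf c^*))^{-1}$ is $b_1\cdots b_{n-1}/\prod_j(z-\lambda_j^*)$. Its residue at $\lambda_i^*$ is a product of two components of a unit vector, so it has modulus at most one.

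For (ii), fix $i<l$, put $L=l-i$, and choose $t$ with $4L<2^t\le8L$. Each possible value of $\nu_t(9j)$ is taken by at least $\lfloor n/2^t\rfloor$ indices $j\in[1,n]$. By Lemma 4.1, any two of the ranks $\sigma(i),\dots,\sigma(l)$ therefore differ by at least

$$
q:=\lfloor n/2^t\rfloor+1>\frac n{8L}.
$$

For $j\in[i,l-1]$, let $E_j$ consist of the $q$ consecutive eigenvalues that start at $x_j$ and proceed towards $x_l$. These sets are disjoint and do not contain $x_l$. The function $u(y)=\log(D/|x_l-y|)$ is nonnegative at the eigenvalues other than $x_l$, and $u\ge u(x_j)$ on $E_j$. Thus

$$
q\sum_{j=i}^{l-1}u(x_j)\le\sum_{j\ne l}u(x_j)\le(n-1)\log\frac D\tau .
$$

It follows that $\sum_{j=i}^{l-1}u(x_j)\le8L\log(D/\tau)$, that is,

$$
\prod_{j=i}^{l-1}|x_l-x_j|\ge\big[D(\tau/D)^8\big]^{l-i}.\tag{4.2}
$$

Since $256\,b_j\le D(\tau/D)^8$, condition (3.8) holds and Theorem 3.1 applies. $\square$

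The decay of $K$ makes the cost nearly linear in $n$.

**Corollary 4.1.** *Under the assumption of Theorem 4.1(ii), and for $0<\varepsilon<1/2$, a real vector $\mathbf c$ with $\max_i|\lambda_i(\mathbf c)-\lambda_i^*|\le\varepsilon D$ can be computed in $O(n\log n+n\log^6(1/\varepsilon))$ operations of exact arithmetic.*

*Proof.* After a shift we may assume $\|\mathbf x\|_\infty\le D$. The ordering (4.1) costs $O(n\log n)$ operations. Let $K'$ be $K$ with all entries below the $m$th subdiagonal set to zero, so that $\|K-K'\|\le2^{-m}$. Run the iteration from $P_0=K'$.

Lemma 3.2 yields limits $P=K'T$ and $W$. The matrix $H=P^TWXP=P^{-1}XP$ is symmetric and has the prescribed eigenvalues. Let $\mathbf c'$ be its diagonal. The matrix $(KT)^{-1}X(KT)=T^{-1}(X+N)T$ has strictly lower part $N$ and differs from $H$ by $O(2^{-m}D)$ in norm. By symmetry, $\|H-A(\mathbf c')\|=O(2^{-m}D)$. Also $\|\mathbf c^k-\mathbf c'\|_\infty\le2^{-2^k}D$. By Weyl's inequality, it is enough to take $m$ and $2^k$ of order $\log(1/\varepsilon)$.

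By induction, $P_k$ and $J_k$ have bandwidth at most $3^km$, and $B_k$ has bandwidth at most $3^{k+1}m$. The first $k$ steps therefore cost $O(n\,9^km^2)=O(n\log^6(1/\varepsilon))$ operations. $\square$

When the couplings or the gaps vary over many scales, the best ordering depends on the data. The matrix $K$ still governs solvability in that case. From $K^{-1}X=(X+N)K^{-1}$ we find

$$
[K^{-1}]_{il}=\prod_{j=l+1}^{i}\frac{b_{j-1}}{x_l-x_j}\quad\text{for } l\le i.\tag{4.3}
$$

Define

$$
\Theta=\min_{\mathbf x}\ \max_{i}\ \max\Big\{\sum_{l>i}K_{li}^2,\ \sum_{l<i}[K^{-1}]_{il}^2\Big\},
$$

where the minimum is over all orderings $\mathbf x$ of the given eigenvalues.

We use the following result of Lyons [15, Section 6], in the form given to it by Strassen's coupling theorem.

**Lemma 4.2.** *Let $Q$ be an orthogonal $n\times n$ matrix. For a set $S$ of rows, let $\pi(S)$ be the square of the minor with rows $S$ and columns $[1,|S|]$, with $\pi(\emptyset)=1$. Then there is a random chain $S_0\subset S_1\subset\dots\subset S_n$ such that $\Pr(S_i=S)=\pi(S)$ whenever $|S|=i$.*

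**Theorem 4.2.** *Let $b_1,\dots,b_{n-1}>0$ and $\lambda_1^*<\dots<\lambda_n^*$ be arbitrary. If $\Theta\le1/4$, then (1.2) has a real solution. If (1.2) has a real solution, then $\Theta\le n^4$. The constant $1/4$ cannot be increased.*

*Proof.* Suppose that $\Theta\le1/4$, and take an optimal ordering. For $\mathbf w\in[\frac12,2]^n$, factor

$$
G=K^TWK=R^T\operatorname{diag}(d_1,\dots,d_n)R,
$$

where $W=\operatorname{diag}(\mathbf w)$ and $R$ is unit upper triangular. The pivots $d_i$ are positive and continuous in $\mathbf w$, and

$$
d_i\le G_{ii}=w_i+\sum_{l>i}w_lK_{li}^2\le w_i+\frac12,
$$

$$
\frac1{d_i}\le[G^{-1}]_{ii}=\frac1{w_i}+\sum_{l<i}\frac{[K^{-1}]_{il}^2}{w_l}\le\frac1{w_i}+\frac12 .
$$

Thus $d_i\le1$ on the face $w_i=\frac12$, and $d_i\ge1$ on the face $w_i=2$. By the Poincaré–Miranda theorem, some $\mathbf w$ makes all $d_i$ equal to one. Then (2.3) holds with $T=R^{-1}$, and Lemma 3.1 gives a solution.

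For $n=2$, a solution exists exactly when $\lambda_2^*-\lambda_1^*\ge2b_1$, that is, when $\Theta\le1/4$. So the constant is sharp.

Conversely, let $\mathbf c^*$ be a solution. Let the row of $Q$ indexed by an eigenvalue $y$ be its unit eigenvector, with positive first component $\sqrt{\rho(y)}$. The three-term recurrence gives $Q_{yi}=\sqrt{\rho(y)}\,p_{i-1}(y)/\beta_i$, where $\beta_i=b_1\cdots b_{i-1}$ and $p_{i-1}$ is monic of degree $i-1$. By the Vandermonde formula, $\pi(S)>0$ for every $S$, and

$$
\frac{\pi(S\cup\{y\})}{\pi(S)}=\frac{\rho(y)}{\beta_i^2}\prod_{z\in S}(y-z)^2\quad\text{if } |S|=i-1,\ y\notin S.\tag{4.4}
$$

For the chain of Lemma 4.2, put

$$
Z_i=\sum_{y\notin S_{i-1}}\frac{\pi(S_{i-1}\cup\{y\})}{\pi(S_{i-1})},\qquad Z_i'=\sum_{y\in S_i}\frac{\pi(S_i\setminus\{y\})}{\pi(S_i)}.
$$

Their expectations are $i$ and $n-i+1$. Hence some chain satisfies $\sum_i(Z_i+Z_i')\le n(n+1)$. For this chain, $Z_iZ_l'\le(n(n+1)/2)^2\le n^4$ for all $i$ and $l$.

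Let $x_l$ be the element of $S_l\setminus S_{l-1}$, and put $a_l=\pi(S_l)/\pi(S_{l-1})$. Then $1/Z_l'\le a_l\le Z_l$. By (2.1), (4.3) and (4.4),

$$
K_{li}^2=\frac1{a_l}\,\frac{\pi(S_{i-1}\cup\{x_l\})}{\pi(S_{i-1})}\quad(l>i),\qquad[K^{-1}]_{il}^2=a_l\,\frac{\pi(S_i\setminus\{x_l\})}{\pi(S_i)}\quad(l<i).
$$

Summing over $l$ gives the bounds $Z_i\max_lZ_l'$ and $Z_i'\max_lZ_l$. Therefore $\Theta\le n^4$. $\square$

**Remark 4.1.** Multiplying all couplings by $s\le1$ multiplies $\Theta$ by at most $s^2$. Theorem 4.2 thus determines the largest solvable multiple of $(b_j)$ within a factor $2n^2$, for all data. We have not been able to replace this factor by an absolute constant.

## 5 Solvability for operators

In this section $\mathbb I=\mathbb Z$, all couplings equal $b$, and all potentials are real and bounded.

An *ergodic potential* has the form $c_j(\omega)=v(\theta^j\omega)$, where $\theta$ is an invertible ergodic transformation of a probability space and $v$ is bounded and measurable. Its *density of states* is the probability measure $\mu$ with $\int f\,d\mu=\mathbb E\,[f(A(\mathbf c(\omega)))]_{00}$. A potential is *limit-periodic* if it is a uniform limit of periodic ones. We write $\operatorname{Cap}$ for logarithmic capacity.

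We use the following known facts.

**(F1)** [3, 7] For an ergodic potential, the spectrum is almost surely $\operatorname{supp}\mu$. The quantity $\int\log|x-y|\,d\mu(y)-\log b$ is the Lyapunov exponent, and so is nonnegative for every real $x$.

**(F2)** [18, Chapters 3 and 5] Let $\Sigma$ be compact. Then $\operatorname{Cap}\Sigma=\lim_m\big(\min_p\max_\Sigma|p|\big)^{1/m}$, where $p$ runs over the monic polynomials of degree $m$. The capacity is positive exactly when $\Sigma$ carries a probability measure of finite logarithmic energy. In that case the equilibrium measure $\mu$ of $\Sigma$ satisfies $\int\log|x-y|\,d\mu(y)\ge\log\operatorname{Cap}\Sigma$ for every $x$.

Let $\mu$ be a compactly supported probability measure on $\mathbb R$, and let $D,\tau>0$ satisfy

$$
\operatorname{diam}(\operatorname{supp}\mu)\le D,\qquad\int\log|x-y|\,d\mu(y)\ge\log\tau\quad\text{for each } x\in\mathbb R.\tag{5.1}
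$$

Then $\mu$ has no atoms, so its distribution function $F$ is continuous and maps $\operatorname{supp}\mu$ onto $[0,1]$. A value has two preimages in $\operatorname{supp}\mu$ if it is the value of $F$ on a bounded gap of the support, and one preimage otherwise. Values of the first kind are called *gap labels*.

For $\omega\in\mathbb Z_2$, let $g(\omega)\in\operatorname{supp}\mu$ satisfy $F(g(\omega))=\varphi(\omega)$. If there are two choices, take the larger one when $\omega$ has only finitely many nonzero digits, and the smaller one otherwise. The function $g$ is Borel, and its law under Haar measure is $\mu$. Set

$$
x_j(\omega)=g(\omega+9j)\quad\text{for each } j\in\mathbb Z.\tag{5.2}
$$

**Lemma 5.1.** *Assume (5.1). For each $\omega$, the numbers (5.2) are distinct and satisfy (4.2). Every open set meeting $\operatorname{supp}\mu$ contains $x_j(\omega)$ for all $j$ in some residue class. If all gap labels are dyadic rationals, then $g$ is continuous.*

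*Proof.* Fix $i<l$ and put $L=l-i$. By Lemma 4.1 with $4L<2^t\le8L$, any two of $F(x_i),\dots,F(x_l)$ differ by at least $1/(8L)$. In particular the $x_j$ are distinct.

For $j\in[i,l-1]$, take the open interval of length $1/(8L)$ that starts at $F(x_j)$ and points towards $F(x_l)$. Let $E_j$ be its preimage under $F$. The sets $E_j$ are disjoint and have $\mu$-measure $1/(8L)$, and $E_j$ lies between $x_j$ and $x_l$. With $u(y)=\log(D/|x_l-y|)$, which is nonnegative on $\operatorname{supp}\mu$, we obtain

$$
\frac1{8L}\sum_{j=i}^{l-1}u(x_j)\le\int u\,d\mu\le\log\frac D\tau .
$$

This is (4.2).

If $(\alpha,\alpha')$ meets $\operatorname{supp}\mu$, then $(F(\alpha),F(\alpha'))$ contains a closed dyadic interval, of length $2^{-t}$ say. The numbers $\varphi(\omega+9j)$ lie in that interval for a whole residue class of $j$ modulo $2^t$. For these $j$ we have $x_j\in(\alpha,\alpha')$.

As $\omega'\to\omega$, every limit point of $g(\omega')$ is a preimage of $\varphi(\omega)$ in $\operatorname{supp}\mu$. This gives continuity at $\omega$ unless $\varphi(\omega)$ is a gap label. If it is a dyadic gap label, the digits of $\omega$ are eventually constant. When they are eventually $0$, all nearby $\omega'\ne\omega$ satisfy $\varphi(\omega')>\varphi(\omega)$. So $g(\omega')$ tends to the larger preimage, which is $g(\omega)$. The other case is symmetric. $\square$

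The first theorem of this section is a converse to the Thouless bound in (F1).

**Theorem 5.1.** *A compactly supported probability measure $\mu$ on $\mathbb R$ is the density of states of an ergodic potential for some $b>0$ if and only if $\int\log|x-y|\,d\mu(y)$ is bounded below.*

*More precisely, assume (5.1) and let $0<b\le D(\tau/2D)^8$. Then there is a bounded Borel function $v$ on $\mathbb Z_2$ such that $c_j(\omega)=v(\omega+9j)$ has density of states $\mu$. For every $\omega$, the operator $A(\mathbf c(\omega))$ has spectrum $\operatorname{supp}\mu$ and an orthonormal basis of eigenvectors decaying as in Theorem 3.1. If all gap labels of $\mu$ are dyadic rationals, then $v$ is continuous and the potentials are limit-periodic.*

*Proof.* Necessity is (F1). For the converse, Lemma 5.1 shows that Theorem 3.1 applies to $\mathbf x(\omega)$ for every $\omega$. It gives $\mathbf c(\omega)$ and $Q(\omega)$, and the spectrum is $\operatorname{supp}\mu$.

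Replacing $\omega$ by $\omega+9$ shifts $\mathbf x$ by one site, and Algorithm 2 commutes with this shift. Hence $c_j(\omega)=v(\omega+9j)$ with $v=c_0$, and $Q_{l+1,j+1}(\omega)=Q_{lj}(\omega+9)$. Translation by the odd number $9$ is ergodic on $\mathbb Z_2$.

In each step of the algorithm, every new entry is a series in earlier entries. By (3.1), these series converge uniformly in $\omega$, and the iterates also converge uniformly in $\omega$. Therefore $v$ and the entries of $Q$ are bounded Borel functions, and they are continuous if $g$ is. A continuous function on $\mathbb Z_2$ is a uniform limit of functions of $\omega\bmod2^t$, so in that case the potentials are limit-periodic.

Finally, for continuous $f$, the invariance of Haar measure and the orthogonality of $Q$ give

$$
\mathbb E\,[f(A(\mathbf c))]_{00}=\sum_l\mathbb E\big[Q_{l0}^2f(x_l)\big]=\sum_l\mathbb E\big[Q_{0,-l}^2f(x_0)\big]=\mathbb E f(x_0)=\int f\,d\mu .\qquad\square
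$$

**Theorem 5.2.** *For a nonempty compact set $\Sigma\subset\mathbb R$, the following are equivalent.*

*(i) For some $b>0$, $\Sigma$ is the almost sure spectrum of an operator with an ergodic potential.*

*(ii) For every open set $U$ meeting $\Sigma$, the set $\Sigma\cap U$ contains a compact set of positive capacity.*

*(iii) For every sufficiently small $b>0$, there is a continuous $v$ on $\mathbb Z_2$ such that all the limit-periodic potentials $c_j=v(\omega+9j)$ give the spectrum $\Sigma$.*

*Proof.* Clearly (iii) implies (i). Assume (i). By (F1), the density of states has support $\Sigma$ and finite energy. It gives positive mass to some compact subset of $\Sigma\cap U$, and its restriction to that subset has finite energy. Thus (ii) follows from (F2).

Assume (ii), and let $D=\operatorname{diam}\Sigma$. Enumerate the open intervals with rational endpoints that meet $\Sigma$. In the $m$th one choose a compact set $\Sigma_m\subset\Sigma$ of positive capacity, with equilibrium measure $\mu_m$. Choose $a_m>0$ with $\sum a_m=1$ and $\sum a_m|\log\operatorname{Cap}\Sigma_m|<\infty$. Then $\mu_0=\sum_{m\ge1}a_m\mu_m$ has support $\Sigma$, and by (F2) its logarithmic potential is bounded below.

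It remains to make the gap labels dyadic. Enumerate the gap labels of $\mu_0$; there are at most countably many. Starting from the identity, we construct piecewise linear homeomorphisms of $[0,1]$ with slopes in $(\frac12,2)$. At stage $m$, add the $m$th label as a node and move its value to a dyadic rational, keeping the values at the earlier nodes. The move is chosen smaller than $2^{-m}$, and so small that the slopes remain in $(\frac12,2)$.

The limit $\psi$ has difference quotients in $[\frac12,2]$ and sends every label to a dyadic rational. Let $\mu$ have distribution function $\psi\circ F_0$, where $F_0$ is that of $\mu_0$. Then $\frac12\mu_0\le\mu\le2\mu_0$. Hence $\mu$ has support $\Sigma$, satisfies (5.1) for some $\tau>0$, and has dyadic gap labels. Theorem 5.1 gives (iii). $\square$

Every limit-periodic potential belongs to an ergodic family on which the spectrum is constant, namely its hull [3]. So condition (ii) characterizes the spectra of all limit-periodic operators, up to dilation.

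Our last theorem drops ergodicity.

**Theorem 5.3.** *Let $\Sigma\subset\mathbb R$ be compact.*

*(i) If $\Sigma$ is the spectrum of $A(\mathbf c)$ for a bounded potential $\mathbf c$, then $b\le\operatorname{Cap}\Sigma$.*

*(ii) Suppose that $\Sigma$ contains a compact set of diameter $D$ and capacity $\tau>0$, and that $0<b\le\frac16D(\tau/2D)^8$. Then $\Sigma$ is the spectrum of $A(\mathbf c)$ for some bounded potential $\mathbf c$.*

*Proof.* Part (i) is well known (cf. [20]). If $p$ is monic of degree $m$, then $b^m=[p(A(\mathbf c))]_{m0}\le\max_\Sigma|p|$, and (F2) applies.

For (ii), let $\mu$ be the equilibrium measure of the given subset. It satisfies (5.1) by (F2). Let $x_j=x_j(0)$ be given by (5.2). Choose distinct points $y_1,y_2,\dots$ forming a dense subset of $\Sigma\setminus\operatorname{supp}\mu$; this list may be finite or empty. By Lemma 5.1, we can choose integers $0=j_0<j_1<j_2<\cdots$ such that, for $m\ge1$,

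$$
|x_{j_m}-y_m|\le2\operatorname{dist}(y_m,\operatorname{supp}\mu),\qquad2^{-(j_m-j_{m-1})}\le\prod_{1\le s<m}\min\Big\{1,\frac{|y_m-y_s|}D\Big\}.\tag{5.3}
$$

Let $\mathbf x'$ be obtained from $\mathbf x$ by replacing $x_{j_m}$ with $y_m$ for each $m\ge1$. Its entries are distinct. They are dense in $\Sigma$, because the unchanged entries with $j<0$ are already dense in $\operatorname{supp}\mu$.

We compare $\prod_{j=i}^{l-1}|x_l'-x_j'|$ with the corresponding product for $\mathbf x$. By (5.3), $|z-x_{j_m}|\le3|z-y_m|$ for each $z\in\operatorname{supp}\mu$. So a factor in which at most one entry has been replaced decreases by a factor of at most $3$.

Factors with two replaced entries occur only if $l=j_m$ and $l-i\ge j_m-j_{m-1}$. Each of them was at most $D$ before the replacement. By (5.3), together they decrease by a factor of at most $2^{l-i}$. Hence (4.2) yields

$$
\prod_{j=i}^{l-1}|x_l'-x_j'|\ge\Big[\frac D6\Big(\frac\tau D\Big)^8\Big]^{l-i}\ge(256\,b)^{l-i}.
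$$

Theorem 3.1, applied to $\mathbf x'$, completes the proof. $\square$

## 6 Examples

We close with three exact examples concerning (1.4). In all of them the couplings equal $b$.

**Example 6.1 (exponentially small gaps).** Let $n=2m$, and prescribe the eigenvalues $i/m$ and $i/m+e^{-n}$ for $i=0,\dots,m-1$. Members of the pairs $i$ and $i'$ are at least $|i-i'|/(2m)$ apart. Since $i!\,(m-1-i)!\ge2^{1-m}(m-1)!$ and $(m-1)!\ge(m/e)^{m-1}$, we get

$$
\tau^{n-1}\ge e^{-n}(4e)^{-(n-2)}\ge(4e^2)^{-(n-1)}.
$$

As $D\le1$, Theorem 4.1 gives a real solution for all $b\le(8e^2)^{-8}$, for every even $n$. A condition on the smallest gap would require $b=O(e^{-n})$.

**Example 6.2 (the necessary bound is asymptotically attained).** The eigenvalues of $A(\mathbf 0)$ are $2b\cos\vartheta_i$ with $\vartheta_i=i\pi/(n+1)$. The product of the distances from the $i$th one to the others is $b^{n-1}(n+1)/(2\sin^2\vartheta_i)$. Hence $\tau/b\to1$ as $n\to\infty$.

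**Example 6.3 (the exponent in (1.4) cannot be less than 2).** Fix $n=2m$ with $m\ge2$. For small $\delta>0$, prescribe the eigenvalues $i\delta/m$ for $0\le i\le m$ and $1-i\delta/m$ for $0\le i\le m-2$. Then $D=1$, and $\tau$ has order $\delta^{m/(2m-1)}$ as $\delta\to0$.

If $A=A(\mathbf c^*)$ has this spectrum, then $\|A^2-A\|_2\le\delta$. The $(j,j+1)$ entry gives $b\,|c_j^*+c_{j+1}^*-1|\le\delta$. Summing over odd $j$, we obtain $b\,|\operatorname{tr}A-m|\le m\delta$. Since $\operatorname{tr}A\to m-1$, it follows that $b\le2m\delta$ for small $\delta$.

Given $p<2$, choose $m$ with $pm/(2m-1)<1$. Then no condition of the form $b\le\text{const}\cdot D(\tau/D)^p$ is sufficient for solvability.

## References

[1] P. W. Anderson, *Absence of diffusion in certain random lattices*, Phys. Rev., 109 (1958), pp. 1492-1505.

[2] A. Avila, *On the spectrum and Lyapunov exponent of limit periodic Schrödinger operators*, Comm. Math. Phys., 288 (2009), pp. 907-918.

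[3] J. Avron and B. Simon, *Almost periodic Schrödinger operators II. The integrated density of states*, Duke Math. J., 50 (1983), pp. 369-391.

[4] R. Carmona and S. Kotani, *Inverse spectral theory for random Jacobi matrices*, J. Statist. Phys., 46 (1987), pp. 1091-1114.

[5] M. T. Chu, *Inverse eigenvalue problems*, SIAM Rev., 40 (1998), pp. 1-39.

[6] W. Craig, *Pure point spectrum for discrete almost periodic Schrödinger operators*, Comm. Math. Phys., 88 (1983), pp. 113-131.

[7] W. Craig and B. Simon, *Subharmonicity of the Lyaponov index*, Duke Math. J., 50 (1983), pp. 551-560.

[8] S. Friedland, *Inverse eigenvalue problems*, Linear Algebra Appl., 17 (1977), pp. 15-51.

[9] S. Friedland, J. Nocedal and M. L. Overton, *The formulation and analysis of numerical methods for inverse eigenvalue problems*, SIAM J. Numer. Anal., 24 (1987), pp. 634-667.

[10] K. P. Hadeler, *Ein inverses Eigenwertproblem*, Linear Algebra Appl., 1 (1968), pp. 83-101.

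[11] O. H. Hald, *Discrete inverse Sturm-Liouville problems*, Numer. Math., 27 (1977), pp. 249-256.

[12] H. Krüger and Z. Gan, *Optimality of log Hölder continuity of the integrated density of states*, Math. Nachr., 284 (2011), pp. 1919-1923.

[13] R. S. Leite, N. C. Saldanha and C. Tomei, *An atlas for tridiagonal isospectral manifolds*, Linear Algebra Appl., 429 (2008), pp. 387-402.

[14] Y. Ling and X. Xu, *A globally convergent inexact Newton-like Cayley transform method for inverse eigenvalue problems*, arXiv:1304.6209, 2013.

[15] R. Lyons, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci., 98 (2003), pp. 167-212.

[16] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, 1998.

[17] J. Pöschel, *Examples of discrete Schrödinger operators with pure point spectrum*, Comm. Math. Phys., 88 (1983), pp. 447-463.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

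[19] W. P. Shen and C. Li, *A Ulm-like Cayley transform method for inverse eigenvalue problems*, preprint, 2010; Taiwanese J. Math., 16 (2012), pp. 367-386.

[20] B. Simon, *Equilibrium measures and capacities in spectral theory*, Inverse Probl. Imaging, 1 (2007), pp. 713-772.

[21] S. Ulm, *On iterative methods with successive approximation of the inverse operator*, Izv. Akad. Nauk Est. SSR, 16 (1967), pp. 403-411.

[22] Y. H. Zhang, *On the general algebraic inverse eigenvalue problems*, J. Comput. Math., 22 (2004), pp. 567-580.
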